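# Bishop–Phelps cones and continuous selections of strictly minimal points

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $\mathcal K$ be a closed convex pointed cone in a Banach space. Let $\Gamma(u)$ be bounded closed convex sets which depend continuously, in the Hausdorff metric, on a parameter $u$ in a compact space. We characterize the cones for which a strictly minimal point of $\Gamma(u)$ can always be chosen continuously (Theorem 2.1). They are the fully regular cones with the sampling property (Definition 1.1), a local form of inclusion in a Bishop–Phelps cone.

In superreflexive spaces these are exactly the cones with bounded bases (Theorem 3.1). For every other cone in such a space there is a counterexample over each compact metric space without property C (Theorem 3.2). In Tsirelson's space, by contrast, all normal cones qualify (Theorem 3.3). In Hilbert spaces and in $L^p$, $1<p<\infty$, a bounded base is necessary even for a continuous choice of ordinary minimal points (Theorem 4.1).

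**Key-words:** stability of minimal points, strict minimality, continuous selections, Bishop–Phelps cones, cohomological dimension

## 1 Introduction

Let $Y$ be a real Banach space with closed unit ball $B$, ordered by a closed convex pointed cone $\mathcal K\ne\{0\}$. Let $S$ be the set of unit vectors of $\mathcal K$. A point $a$ of a set $A\subset Y$ is **minimal** if $A\cap(a-\mathcal K)=\{a\}$. It is **strictly minimal** if
$$y_n\in A,\quad \operatorname{dist}(a-y_n,\mathcal K)\to0\quad\Longrightarrow\quad y_n\to a .$$

Bednarczuk [1] introduced strictly minimal points and proved that the minimal point mapping is lower continuous at them, provided the perturbed sets have the domination property. Her applications rely on a bounded base. Having one is equivalent to being contained in a **Bishop–Phelps cone**
$$\mathcal K_\alpha(f)=\{y: f(y)\ge\alpha\|y\|\},\qquad \|f\|=1,\quad 0<\alpha<1 .$$
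As noted in [1], this excludes the positive cones of $\ell^p$ and $L^p$, $1<p<\infty$. Strict minimality was studied further by Casini and Miglierina [2]. Daniilidis, De Bernardi and Miglierina [3] showed that existence and density of strictly minimal points can fail without a bounded base.

These results concern a single set and its small perturbations. Here we determine when a stable solution can be followed through a whole parametric problem. A **convex problem** over a topological space $U$ is a mapping $\Gamma$ from $U$ to the nonempty bounded closed convex subsets of $Y$ which is continuous for the Hausdorff distance $h$. A **strict selection** of $\Gamma$ is a continuous map $s:U\to Y$ such that $s(u)$ is strictly minimal in $\Gamma(u)$ for all $u$.

Michael's theorem [12] does not give such maps, since sets of minimal points need not be convex. The closest selection results we know are those of Uspenskij [14] and of Gutev and Valov [9]. They restrict the dimension of $U$, which we do not.

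The cone $\mathcal K$ is **normal** if there is $C$ such that $0\le x\le y$ implies $\|x\|\le C\|y\|$. It is **fully regular** if every norm bounded increasing sequence converges. Fully regular cones are normal, and the converse holds in reflexive spaces (see [8]).

**Definition 1.1** *The cone $\mathcal K$ has the* **sampling property** *if, for every family $(k_q)_{q\in\mathbb Q}$ in $S$, there are an open interval $I$ and $\alpha\in(0,1)$ with the following property. For any finitely many open intervals $I_1,\dots,I_M\subset I$ one can choose rationals $q_i\in I_i$ such that $k_{q_1},\dots,k_{q_M}$ lie in one cone $\mathcal K_\alpha(f)$.*

Intervals are nonempty, and $f$ may depend on $I_1,\dots,I_M$. The condition resembles the one by which Gaebler and Sarı [7] describe the Lebesgue property in Riemann integration.

For nonempty sets $L_1,\dots,L_M\subset S$ put
$$\beta(L_1,\dots,L_M)=\sup_{\|f\|\le1}\min_i\sup f(L_i)=\sup_{k_i\in L_i}\operatorname{dist}\bigl(0,\operatorname{conv}\{k_1,\dots,k_M\}\bigr).$$
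The two expressions agree by the separation theorem. Suppose that $\mathcal K$ is normal and that the sets fall into at most $m$ groups, each with $\beta\ge c$. In any convex combination one group has weight at least $1/m$, so
$$\beta(L_1,\dots,L_M)\ge c/(Cm).\tag{1}$$

A nonempty family $\mathcal H$ of nonempty subsets of $S$ is **dispersed** if, for every $\eta>0$, each $L\in\mathcal H$ contains sets $L_1,\dots,L_M\in\mathcal H$ with $\beta(L_1,\dots,L_M)<\eta$.

**Lemma 1.1** *The following are equivalent.*

*(a) $\mathcal K$ does not have the sampling property.*

*(b) There is a dispersed family.*

*(c) There is a rooted tree of nonempty sets $L_t\subset S$, decreasing along branches, in which every node has finitely many and at least two children, and the children of each node of level $j-1$ have $\beta<2^{-j-1}$.*

**Proof.** If $(k_q)$ violates Definition 1.1, the sets $\{k_q:q\in I\}$, with $I$ an open interval, form a dispersed family. Thus (a) implies (b). Condition (c) follows from (b) by induction, repeating a set if necessary.

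Assume (c). Assign $[0,1)$ to the root, and divide the interval $J_t$ of each node into equal half-open parts, one for each child. Enumerate $\mathbb Q$ as $(q_n)$. Choose $k_{q_n}\in L_t$, where $t$ is the node of level $n$ whose interval contains the fractional part of $q_n$.

Let $I$ be an open interval. For every large $j$ it contains an integer translate of some $J_t$ of level $j-1$. For each child $t'$ of $t$, take an open subinterval of the translate of $J_{t'}$ which misses $q_1,\dots,q_j$. On this subinterval $k_q\in L_{t'}$. Hence an $\alpha$ as in Definition 1.1 would satisfy $\alpha<2^{-j-1}$ for all large $j$, which is impossible. □

## 2 Basic results

**Theorem 2.1** *For a closed convex pointed cone $\mathcal K$ in a Banach space the following are equivalent.*

*(i) Every convex problem over a compact Hausdorff space has a strict selection.*

*(ii) Every convex problem over the Hilbert cube has a strict selection.*

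*(iii) $\mathcal K$ is fully regular and has the sampling property.*

To prove that (iii) implies (i), we move a given selection along directions of approximate improvement until none remain. Directions found at different parameters must be averaged, and their averages may be arbitrarily short. The sampling property provides an ordinal rank which tells us which directions to use first.

Assume (iii). Let $\mathcal H_0$ consist of all nonempty subsets of $S$. Let $\mathcal H_{\gamma+1}$ consist of those $L\in\mathcal H_\gamma$ which contain finitely many members of $\mathcal H_\gamma$ with arbitrarily small $\beta$. At limit ordinals take intersections. By Lemma 1.1 these families are eventually empty.

For $L\subset S$ let $\operatorname{rk}L$ be the least $\gamma$ with $L\notin\mathcal H_\gamma$. The rank is monotone under inclusion. It is $0$ for the empty set and a successor ordinal otherwise. By construction, each nonempty $L$ has a constant $c(L)>0$ such that
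$$L_i\subset L,\quad \operatorname{rk}L_i=\operatorname{rk}L\quad(i\le M)\quad\Longrightarrow\quad\beta(L_1,\dots,L_M)\ge c(L).\tag{2}$$

Fix a convex problem $\Gamma$ over a compact Hausdorff space $U$, and put
$$D(u,y)=\operatorname{dist}(y,\Gamma(u)+\mathcal K).$$
This function is convex in $y$, and $D(u,y)\le D(u,y-k)$ for $k\in\mathcal K$. Moreover,
$$|D(u,y)-D(v,z)|\le h(\Gamma(u),\Gamma(v))+\|y-z\|.\tag{3}$$

A **state** is a pair of continuous maps $x:U\to Y$ and $t:U\to\mathbb R$ with $D(u,x(u))<t(u)$ for all $u$. A state $(x',t')$ **refines** $(x,t)$ if $x'\le x$ and $t'\le t$ pointwise. For a fixed $\varepsilon>0$ define
$$F_{x,t}(u)=\{k\in S: D(u,x(u)-\varepsilon k)<t(u)\}.$$

**Lemma 2.1** *Under (iii), every state has a refinement $(x',t')$ with $F_{x',t'}(u)=\emptyset$ for all $u$.*

**Proof.** Suppose that the ranks of all sets $F_{x,t}(u)$ are bounded by a nonzero ordinal. We construct a refinement with a strictly smaller bound. This suffices, because a strictly decreasing sequence of ordinals is finite.

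Put $2\lambda_0=\min_u\,[t(u)-D(u,x(u))]>0$. By (3) and compactness, there are finitely many sets $L_l=F_{x,t}(w_l)$, $w_l\in U$, such that each of the sets
$$\{k\in S: D(u,x(u)-\varepsilon k)<D(u,x(u))+\lambda_0\},\qquad u\in U,\tag{4}$$
lies in some $L_l$. Let $\gamma=\max_l\operatorname{rk}L_l$. If $\gamma=0$, replace $t(u)$ by $D(u,x(u))+\lambda_0$ and we are done.

Otherwise call a set *large* if it has rank $\gamma$ and lies in some $L_l$. By (1) and (2) there is $c>0$ such that any finitely many large sets have $\beta>c$.

Put $\lambda_i=100^{-i}\lambda_0$ and $x_1=x$. Given a continuous $x_i$, write $d_i(u)=D(u,x_i(u))$. By (3) there are a finite partition of unity $(\varphi_p)$ and points $v_p\in U$ such that $\varphi_p(u)>0$ implies
$$|D(u,x_i(u)-y)-D(v_p,x_i(v_p)-y)|\le\lambda_i/100\quad\text{for all }y\in Y.\tag{5}$$
Let
$$F_{i,p}=\{k\in S: D(v_p,x_i(v_p)-\varepsilon k)<d_i(v_p)+\lambda_i\},$$
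and call $p$ *active* if $F_{i,p}$ is large. For the active $p$ choose vectors $k_p\in F_{i,p}$ whose convex hull has distance more than $c$ from $0$. Put
$$\theta_i=\sum_{p\text{ active}}\varphi_p,\qquad x_{i+1}=x_i-\varepsilon\sum_{p\text{ active}}\varphi_pk_p .$$
The choice of the $k_p$, the convexity of $D$ and (5) give, pointwise,
$$\|x_{i+1}-x_i\|\ge c\varepsilon\theta_i,\qquad d_{i+1}\le d_i+1.02\,\theta_i\lambda_i .\tag{6}$$
In particular $d_i+\lambda_i<d_1+\lambda_0<t$. Since $x_i\le x$, each $F_{i,p}$ lies in one of the sets (4). Thus $\operatorname{rk}F_{i,p}<\gamma$ whenever $p$ is not active.

Fix $u$. For each $i$ there are $a\in\Gamma(u)$ and $b\in t(u)B$ with $x_i(u)\ge a+b$. Then
$$0\le x(u)-x_i(u)\le x(u)-a-b .$$
By normality the decreasing sequence $(x_i(u))$ is bounded, and by full regularity it converges. Hence $\theta_i(u)\to0$ by (6). By compactness there is $N$ such that the open sets $\{\theta_i<1/2\}$, $i<N$, cover $U$.

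The state $(x',t')=(x_N,d_N+\lambda_N)$ refines $(x,t)$. Given $u$, choose $i<N$ with $\theta_i(u)<1/2$, and an inactive $p$ at step $i$ with $\varphi_p(u)>0$. By (6),
$$t'(u)\le d_i(u)+0.51\lambda_i+1.02\sum_{l>i}\lambda_l<d_i(u)+0.53\lambda_i .$$
Together with $x_N\le x_i$ and (5), this gives $F_{x',t'}(u)\subset F_{i,p}$. Only finitely many sets $F_{i,p}$ occur in this way, and each has rank less than $\gamma$. □

**Lemma 2.2** *Assume (iii). Let $a$ be a continuous selection of $\Gamma$ and let $\delta,\varepsilon>0$. There are a continuous selection $a'$ of $\Gamma$ and $\lambda>0$ such that, for all $u$, we have $\operatorname{dist}(a(u)-a'(u),\mathcal K)<\delta$ and*
$$y\in\Gamma(u),\quad\operatorname{dist}(a'(u)-y,\mathcal K)<\lambda\quad\Longrightarrow\quad\|y-a'(u)\|<2\varepsilon.\tag{7}$$

**Proof.** Refine the state $(a,\delta)$ to a state $(x,t)$ with all $F_{x,t}(u)$ empty. Choose $0<\lambda\le\varepsilon$ with $D(u,x(u))\le t(u)-2\lambda$ on $U$. The mapping
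$$u\mapsto\{y\in\Gamma(u):\operatorname{dist}(x(u)-y,\mathcal K)<t(u)-\lambda\}$$
is lower semicontinuous and has nonempty convex values. By Michael's theorem its pointwise closure has a continuous selection $a'$. The first assertion follows from $x\le a$ and $t\le\delta$.

For $y$ as in (7), take $k\in\mathcal K$ with $\|a'(u)-k-y\|<\lambda$. Then
$$D(u,x(u)-k)\le\operatorname{dist}(x(u)-a'(u),\mathcal K)+D(u,a'(u)-k)<t(u).$$
If $\|k\|\ge\varepsilon$, monotonicity of $D$ gives $k/\|k\|\in F_{x,t}(u)$, which is impossible. So $\|k\|<\varepsilon$, and (7) follows. □

**Proof of Theorem 2.1.** Clearly (i) implies (ii).

*(iii) implies (i).* Start with a continuous selection $a_0$ of $\Gamma$ and $\delta_1=1$. Apply Lemma 2.2 to $a_{j-1}$, $\delta_j$ and $\varepsilon=2^{-j}$ to obtain $a_j$ and $\lambda_j$. Put $\delta_{j+1}=\min(\delta_j,\lambda_j)/3$. Then
$$\operatorname{dist}(a_j(u)-a_l(u),\mathcal K)\le\lambda_j/2\qquad(l>j).$$
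By (7) the maps $a_j$ converge uniformly to a continuous selection $s$, and $\operatorname{dist}(a_j(u)-s(u),\mathcal K)\le\lambda_j/2$.

Let $y\in\Gamma(u)$ satisfy $\operatorname{dist}(s(u)-y,\mathcal K)<\lambda_j/2$. By (7), both $y$ and $s(u)$ are within $2^{1-j}$ of $a_j(u)$. Hence $s(u)$ is strictly minimal.

*(ii) implies full regularity.* Otherwise there are $\varepsilon>0$ and a bounded decreasing sequence $(y_n)$ with $\|y_{n+1}-y_n\|\ge2\varepsilon$. Let $A$ be its closed convex hull. Each finite convex combination of the $y_n$ lies above all sufficiently late terms. Therefore $\operatorname{dist}(a-y_n,\mathcal K)\to0$ for every $a\in A$. Since $(y_n)$ diverges, $A$ has no strictly minimal point, and the constant problem $\Gamma\equiv A$ contradicts (ii).

*(ii) implies the sampling property.* Otherwise take a tree as in Lemma 1.1(c). Let $T$ be its set of nodes other than the root, and let $|t|$ denote the level of $t$. Our parameter space is the Hilbert cube $Q=[0,1]^T$.

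Choose continuous functions $\psi_t:Q\to[0,1]$ with $\psi_t(z)=1$ when $z_t\le2^{-|t|-1}$, and $\psi_t(z)=0$ when $z_t\ge2^{-|t|}$. Let $w_t$ be the product of the $\psi_s$ over $t$ and its ancestors in $T$. Define
$$G(z)=\overline{\operatorname{conv}}\bigcup_{t\in T}\Bigl((1-2^{-|t|})B+[0,w_t(z)]\,L_t\Bigr).$$
Using only the nodes of level at most $j$ gives a Hausdorff continuous mapping. It is within $2^{-j}$ of $G$, because $w_t$ and $L_t$ decrease along branches. Hence $\Gamma=-G$ is a convex problem.

Let $Z$ be the set of those $z$ for which every level contains a node $t$ with $w_t(z)=1$. This set is closed. Suppose that $z\in Z$, $x\in G(z)$ and $\|x\|\le1$. For each $j$ take such a node $t$ of level $j$, and $k_j\in L_t$. The points $y_j=(1-2^{-j})x+k_j$ belong to $G(z)$, and
$$\operatorname{dist}(y_j-x,\mathcal K)\to0,\qquad\|y_j-x\|\to1 .$$
So $-x$ is not strictly minimal in $\Gamma(z)$. It remains to show that every continuous selection $x$ of $G$ has $\|x(z)\|\le1$ at some $z\in Z$.

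Let $\delta>0$. A partition of unity gives a norm continuous map $z\mapsto f_z$ into the unit ball of $Y^*$ with $f_z(x(z))>\|x(z)\|-\delta$. Put $\sigma_t(f)=\max\{0,\sup f(L_t)\}$. By Schauder's theorem there is $z\in Q$ with
$$z_t=\sigma_t(f_z)\quad\text{for all }t\in T .$$
By the bound on $\beta$, every node has a child $t$ with $z_t\le2^{-|t|-1}$. Following such children from the root shows that $z\in Z$.

Moreover, $w_t(z)\sigma_t(f_z)\le2^{-|t|}$ for all $t$. Hence $\sup f_z(G(z))\le1$, and $\|x(z)\|<1+\delta$. Since $Z$ is compact and $\delta$ is arbitrary, the proof is complete. □

## 3 Applications to reflexive spaces

A cone contained in $\mathcal K_\alpha(f)$ has the sampling property. It is also fully regular, since $\alpha\sum\|k_n\|\le f(\sum k_n)$ for finite sums in $\mathcal K$. So cones with bounded bases satisfy Theorem 2.1(iii). For the converse we use a known fact.

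**Lemma 3.1** *If $Y$ is reflexive and $\mathcal K$ has no bounded base, then $S$ contains a weakly null basic sequence.*

**Proof.** By separation, $0\in\overline{\operatorname{conv}}\,S$. Since $\mathcal K$ is pointed, $0$ is an extreme point of this weakly compact set. By Milman's theorem it lies in the weak closure of $S$. Now apply the Eberlein–Šmulian theorem and the Bessaga–Pełczyński selection principle. □

In a superreflexive space every normalized basic sequence $(e_n)$ has an upper $\ell^p$ estimate for some $p>1$ [10]. Consequently, for each $\eta>0$ there is a positive integer $m(\eta)$ such that
$$\#\{n:f(e_n)\ge\eta\}\le m(\eta)\quad\text{whenever }\|f\|\le1.\tag{8}$$

**Theorem 3.1** *Let $Y$ be superreflexive. The conditions of Theorem 2.1 hold if and only if $\mathcal K$ has a bounded base.*

**Proof.** Suppose there is no bounded base, and index the sequence of Lemma 3.1 by $\mathbb Q$. By (8), a cone $\mathcal K_\alpha(f)$ contains at most $m(\alpha)$ of its terms. Taking more than $m(\alpha)$ disjoint intervals shows that the sampling property fails. □

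The Hilbert cube is not the only parameter space where this happens. A space $U$ has **property C** if, for every sequence of open covers $\mathcal U_i$, there are families $\mathcal V_i$ of disjoint open sets such that $\mathcal V_i$ refines $\mathcal U_i$ and $\bigcup_i\mathcal V_i$ covers $U$.

**Theorem 3.2** *Let $Y$ be superreflexive and let $\mathcal K$ have no bounded base. If every convex problem over a compact metric space $(U,\rho)$ has a strict selection, then $U$ has property C.*

**Proof.** Take $(e_n)$ from Lemma 3.1 and a dense sequence $(u_n)$ in $U$. Split a given sequence of open covers into consecutive blocks of lengths $m(2^{-j})$, $j\ge1$. Choose decreasing $s_j>0$ so that every ball of radius $s_j$ lies in a member of each cover of the $j$-th block. Put $a_{j,n}(u)=(1-\rho(u,u_n)/s_j)^+$ and
$$G(u)=\overline{\operatorname{conv}}\bigcup_{j,n}\Bigl((1-2^{-j})B+[0,a_{j,n}(u)]\,e_n\Bigr).$$
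As in the proof of Theorem 2.1, $-G$ is a convex problem. Let $-x$ be a strict selection of it.

For all $u$ and $j$, some $a_{j,n}(u)$ exceeds $1/2$. The argument with the points $y_j$ therefore gives $\|x(u)\|>1$ for all $u$. Choose a continuous map $u\mapsto f_u$ with $\|f_u\|\le1$ and $f_u(x(u))>1$. Then the open sets
$$V_{j,n}=\{u:\rho(u,u_n)<s_j,\ f_u(e_n)>2^{-j}\}$$
cover $U$. By (8), for fixed $j$ a point belongs to at most $m(2^{-j})$ of them.

Take a finite partition of unity $(\varphi_{j,n})$ subordinate to this cover. For a nonempty finite $F\subset\mathbb N$ put
$$W_{j,F}=\{u:\min_{n\in F}\varphi_{j,n}(u)>\max_{n\notin F}\varphi_{j,n}(u)\}.$$
These open sets cover $U$, and $W_{j,F}$ lies in a ball of radius $s_j$. For fixed $j$ and $\#F$ they are disjoint, and they are empty when $\#F>m(2^{-j})$. This gives one disjoint family for each cover of the $j$-th block. □

### 3.1 Tsirelson's space

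Superreflexivity cannot be replaced by reflexivity in Theorem 3.1. A Schauder basis is **asymptotically $\ell^1$** if there is $c>0$ such that
$$\Bigl\|\sum_{i\le n}x_i\Bigr\|\ge c\sum_{i\le n}\|x_i\|$$
for all successive blocks $x_1,\dots,x_n$ supported beyond the $n$-th coordinate.

**Theorem 3.3** *Let $Y$ be a reflexive space with an asymptotically $\ell^1$ basis. The conditions of Theorem 2.1 hold if and only if $\mathcal K$ is normal.*

**Proof.** It suffices to show that a normal cone has no dispersed family $\mathcal H$. Let $L\in\mathcal H$. If $m$ balls of radius $1/2$ centred in $S$ covered $L$, then (1), applied to singletons, would give $\beta\ge1/(2Cm)$ for all finite families of nonempty subsets of $L$.

Hence $L$ contains a $1/2$-separated sequence. A subsequence has the form $y+h_n$, where $(h_n)$ is weakly null and $\|h_n\|\ge1/4$.

Now take $L_1,\dots,L_M\in\mathcal H$, with corresponding limits $y_1,\dots,y_M$. Let $P_N$ be the basis projections and $b=\sup_N\|I-P_N\|$. Given $\delta>0$, choose $N\ge M$ with $\|(I-P_N)y_i\|<\delta$ for all $i$. Then choose $k_i\in L_i$ so that the vectors $k_i-y_i$ have norm at least $1/4$ and are within $\delta$ of successive blocks supported beyond $N$.

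Every convex combination $k$ of the $k_i$ satisfies
$$b\|k\|\ge\|(I-P_N)k\|\ge c(1/4-\delta)-(1+b)\delta .$$
So $\beta(L_1,\dots,L_M)\ge c/(4b)$, a contradiction. □

The theorem applies to Tsirelson's space in the form given by Figiel and Johnson [6], with its positive cone. This cone is normal. It has no bounded base, because the unit vectors are weakly null.

## 4 Selections of minimal points

In the classical reflexive spaces the word "strictly" can be dropped.

**Theorem 4.1** *Let $Y$ be a superreflexive space in which every normalized weakly null sequence has an unconditional basic subsequence. Then every convex problem over the Hilbert cube has a continuous selection of minimal points if and only if $\mathcal K$ has a bounded base.*

The assumption holds in Hilbert spaces. It also holds in closed subspaces of $L^p(\mu)$, $1<p<\infty$, because the Haar basis is unconditional. In particular, for $1<p<\infty$ there is no continuous rule choosing a Pareto point from each bounded closed convex subset of $\ell^p$.

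The proof uses the following facts about the integral cohomological dimension $\dim_{\mathbb Z}$ of compact metric spaces.

- **(D1)** There is a compact metric space $X$ with $\dim X=\infty$ and $\dim_{\mathbb Z}X<\infty$ (Dranishnikov [4]).
- **(D2)** $\dim_{\mathbb Z}$ is at most $\dim$, does not increase on closed subsets, is subadditive on products, and satisfies the countable closed sum theorem [5, 1.2, 1.3, 1.5, 3.4].
- **(D3)** If $\dim_{\mathbb Z}P<\infty$, then $P$ is the image of a finite-dimensional compact metric space $Z$ under a cell-like map (Edwards, see [15]). When $Z\subset\mathbb R^N$, every neighbourhood of a fibre of such a map contains a smaller neighbourhood which is contractible in it [11].

**Lemma 4.1** *Let $P$ be a compact subset of a Banach space $\Lambda$ with $\dim_{\mathbb Z}P<\infty$. For every sufficiently large $N$ there is a continuous $\pi:\mathbb R^N\to\Lambda$ with the following property. For all $d$ and $\varepsilon>0$ there is $r>0$ such that every continuous map $g$ of a compact polyhedron of dimension at most $d$ into the $r$-neighbourhood of $P$ is uniformly within $\varepsilon$ of $\pi\circ\tilde g$ for some continuous $\tilde g$.*

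**Proof.** This is the usual approximate lifting argument. Take $\pi:Z\to P$ from (D3), with $Z\subset\mathbb R^N$, and extend it continuously to $\mathbb R^N$. For $p\in P$ the sets
$$W(p,t)=\{z:\operatorname{dist}(z,Z)<t,\ \|\pi(z)-p\|<t\},\qquad t>0,$$
form a neighbourhood base of the fibre over $p$ in $Z$. By (D3) and compactness of $P$, there are numbers $\varepsilon/2=t_d>\dots>t_0>0$ such that $W(p,2t_{i-1})$ is contractible in $W(p,t_i)$ for all $p$ and $i$.

Put $r=t_0/4$. Triangulate the domain of $g$ so finely that each simplex $\sigma$ is mapped into the open $2r$-ball around some $p_\sigma\in P$. Then $\|p_\tau-p_\sigma\|<t_0$ for every face $\tau$ of $\sigma$.

Define $\tilde g$ by induction on the skeleta so that $\tilde g(\sigma)\subset W(p_\sigma,t_{\dim\sigma})$. This is possible because the boundary of an $i$-simplex $\sigma$ has already been mapped into $W(p_\sigma,2t_{i-1})$. Finally, $\|\pi\tilde g-g\|<t_d+2r\le\varepsilon$. □

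Fix $X$ as in (D1), with a metric $\rho\le1$.

**Proposition 4.1** *For any positive integers $m_1,m_2,\dots$ there are $r_0,r_1,\ldots>0$ such that no finite open cover $(O_n)$ of $X$ admits points $u_n\in X$ satisfying both of the following conditions:*

*(a) $\rho(u,u_n)<r_0$ whenever $u\in O_n$;*

*(b) for all $u\in X$ and $j\ge1$, the set $\{u_n:u\in O_n\}$ is covered by $m_j$ open balls of radius $r_j$.*

**Proof.** Let $\Lambda$ be the dual of the space of Lipschitz functions on $X$, normed so that the Dirac measures satisfy $\|\delta_u-\delta_v\|=\rho(u,v)$. Let $P_j\subset\Lambda$ be the compact set of probability measures supported on at most $m_j$ points.

Restrict the atoms to disjoint closed sets from a countable base, and bound their masses from below. This exhibits $P_j$ as a countable union of compact sets, each embedded in $X^k\times[0,1]^k$ for some $k\le m_j$. By (D2), $\dim_{\mathbb Z}P_j<\infty$. Lemma 4.1 gives maps $\pi_j:\mathbb R^{N_j}\to\Lambda$ with $N_j\ge j$.

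Since $\dim X=\infty$, Alexandroff's theorem on $\varepsilon$-maps gives $r_0>0$ such that no continuous map $X\to\mathbb R^{N_1}$ has all fibres of diameter at most $4r_0$. For $j\ge1$ choose $r_j\le r_{j-1}/2$ so that $2r_j$ serves as $r$ in Lemma 4.1 for $P_j$, $d=N_{j+1}$ and $\varepsilon=r_{j-1}/2$.

Suppose that a cover with (a) and (b) exists. Let $(\varphi_n)$ be a subordinate partition of unity and put $\nu(u)=\sum_n\varphi_n(u)\delta_{u_n}$. Then
$$\|\nu(u)-\delta_u\|<r_0,\qquad\operatorname{dist}(\nu(u),P_j)<r_j\quad(j\ge1).$$
We claim that for every $j\ge1$ there are continuous maps $p_j:X\to\mathbb R^{N_j}$ and $g_j:\mathbb R^{N_j}\to\Lambda$ with $\|g_jp_j-\nu\|<r_{j-1}$.

For large $j$, take $p_j=(\varphi_n)$ and a linear $g_j$. Suppose the claim holds for $j+1$. Then $g_{j+1}$ maps a compact polyhedral neighbourhood of $p_{j+1}(X)$ into the $2r_j$-neighbourhood of $P_j$. Take $\tilde g$ from Lemma 4.1, and put $p_j=\tilde gp_{j+1}$ and $g_j=\pi_j$. The error is less than $r_j+r_{j-1}/2\le r_{j-1}$, so the claim holds for $j$.

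For $j=1$ we get $\|g_1p_1(u)-\delta_u\|<2r_0$. Thus all fibres of $p_1$ have diameter at most $4r_0$, contrary to the choice of $r_0$. □

**Proof of Theorem 4.1.** Sufficiency follows from Theorem 3.1. Suppose that $\mathcal K$ has no bounded base.

It is enough to find a counterexample over $X$. Indeed, support functions identify the bounded closed convex sets with a convex subset of a normed space. By Dugundji's theorem, a convex problem therefore extends from $X$ to a Hilbert cube containing it.

*Step 1: constants.* By Lemma 3.1 and the assumption, $\mathcal K$ contains an unconditional basic sequence $(e_n)$. Identify its closed span $E$ with a space of sequences. Give $E$ an equivalent norm $|\cdot|$ for which multiplication by any sequence in $[-1,1]^{\mathbb N}$ is a contraction. Let $E_+\subset\mathcal K$ be the set of nonnegative sequences in $E$, and $B_+=\{x\in E_+:|x|\le1\}$.

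The space $E$ has nontrivial type. By Maurey's lemma [13], for each $\eta>0$ there is $M(\eta)$ such that, for every $T\subset B_+$, each point of $\overline{\operatorname{conv}}\,T$ is within $\eta$ of an average of $M(\eta)$ points of $T$. For $j\ge1$ put
$$M_j=M\Bigl(\frac{2^{-j-2}}{j+1}\Bigr),\qquad\tau_j=\frac{2^{-j-2}}{M_j},\qquad m_j=M\Bigl(\frac{\tau_j}{j+1}\Bigr).$$
Take $(r_j)$ from Proposition 4.1 and put $s_j=r_j/3$. Fix a dense sequence $(u_n)$ in $X$, and write $I(v,s)=\{n:\rho(v,u_n)<s\}$.

*Step 2: the problem.* For $a\in[0,1]^{\mathbb N}$ let
$$R(a)=\{ag:\ g\in E_+,\ |ag|\le1,\ |(1-a)g|\le1\}.$$
Here $|g|\le2$. If $\|a-a'\|_\infty\le\delta$, then $a'g/(1+2\delta)$ belongs to $R(a')$ and is within $4\delta$ of $ag$.

For $j\ge0$ put $a_j(u)=\bigl((1-\rho(u,u_n)/s_j)^+\bigr)_n$. Let $A_j$ be the closed convex hull of the vectors of $B_+$ which are supported in a set $I(v,s_j)$, $v\in X$. Define
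$$G_j(u)=R(a_j(u))+jA_j,\qquad G(u)=\bigcap_{j\ge0}G_j(u).$$
These sets are convex and weakly compact, and are invariant under multiplication by sequences in $[0,1]^{\mathbb N}$. Also $0\in G(u)\subset B_+$ and $jA_j\subset G_j(u)\subset(j+1)A_j$.

We check that $G$ is Hausdorff continuous. Let $x\in G(u)$, $v\in X$ and $J\in\mathbb N$. For $j\le J$ there is $y_j\in G_j(v)$ with $|x-y_j|\le4\rho(u,v)/s_j$. The vector $\frac{J+1}{J+2}x$ lies in $G_j(v)$ for all $j>J$. The coordinatewise minimum $y$ of these $J+2$ vectors lies in $G(v)$, and
$$|x-y|\le4\rho(u,v)\sum_{j\le J}s_j^{-1}+\frac1{J+2}.$$
Thus $\Gamma=-G$ is a convex problem.

Suppose that $-x$ is a continuous selection of its minimal points. The $n$-th coordinate of $a_j(u_n)$ equals $1$ for every $j$. So if $|x(u_n)|<1$, adding a small positive multiple of $e_n$ to $x(u_n)$ keeps it in every $G_j(u_n)$. This contradicts minimality. By density,
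$$|x(u)|=1\quad\text{for all }u\in X.\tag{9}$$

*Step 3: a forbidden cover.* Write $x_n(u)$ for the coordinates of $x(u)$, and put
$$O_n=\{u:\ x_n(u)>0\ \text{ and }\ |1_{I(u_n,2s_j)}\,x(u)|>\tau_j\ \text{ for all }j\ge1\}.$$
Near a point where $x_n>0$, all but finitely many of these conditions hold automatically, since $\tau_j\to0$. Hence $O_n$ is open.

Fix $u$ and $j\ge1$, and let $H_j=\{n:|1_{I(u_n,2s_j)}x(u)|\le\tau_j\}$. Since $x(u)\in(j+1)A_j$, there are $M_j$ sets $I(v,s_j)$ outside whose union $x(u)$ has norm at most $2^{-j-2}$. If one of them contains some $n\in H_j$, it lies in $I(u_n,2s_j)$, so the part of $x(u)$ on it has norm at most $\tau_j$. Therefore
$$|1_{H_j}x(u)|\le2^{-j-2}+M_j\tau_j=2^{-j-1}.$$
These bounds add up to $1/2$. By (9), some $n$ with $x_n(u)>0$ lies in no $H_j$. Thus the sets $O_n$ cover $X$.

Condition (a) of Proposition 4.1 holds because $x(u)\in R(a_0(u))$. For (b), choose $m_j$ sets $I(v,s_j)$ outside whose union $x(u)$ has norm at most $\tau_j$. If $u\in O_n$, then $I(u_n,2s_j)$ meets one of them, and so $\rho(u_n,v)<3s_j=r_j$ for the corresponding $v$.

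A finite subcover of $(O_n)$ now contradicts Proposition 4.1. □

## 5 Concluding remarks

In [1] a bounded base is a sufficient condition. Theorems 3.1 and 4.1 show that in Hilbert spaces and in $L^p$, $1<p<\infty$, it cannot be weakened if convex problems over all compact parameter spaces are to be solved continuously. In a general Banach space, the exact requirement for strict selections is full regularity together with the sampling property. By Theorem 3.3 this is strictly weaker than having a bounded base.

We do not know whether the sampling property is necessary for continuous selections of ordinary minimal points in every Banach space. We also do not know whether the conditions of Theorem 2.1 give strict selections over all metric parameter spaces.
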